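\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\dd}[1]{\,{\mathrm d}{#1}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\IM}{\operatorname{Im}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ba}{{\boldsymbol a}}
\newcommand{\bb}{{\boldsymbol b}}
\newcommand{\bc}{{\boldsymbol c}}
\newcommand{\bu}{{\boldsymbol u}}

\begin{document}
\title[Sampling jitter and generalized sinc functions]{Sampling Jitter Analysis and Some Exact Kadec Constants for Generalized Sinc Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

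\begin{abstract}
Generalized sinc functions reconstruct certain non-bandlimited signals from their samples on $\pi\Z$. This article asks how far the sampling instants may be moved before stable reconstruction is lost. To each normalized cascade filter with real summable coefficients we attach an explicit function $\gamma$. All displacements of size at most $\delta$ are tolerated if $\gamma(s)\gamma(t)>\sin^2t$ for $s,t\in[0,\delta]$, and this condition is necessary up to an absolute constant factor. When $\gamma$ decreases up to the first positive root of $\gamma(t)=\sin t$, that root is the exact tolerance. This covers all Blaschke products with nonnegative zeros and every Blaschke factor with a real zero $a$. For the latter, Kadec's constant $\pi/4$ is replaced by $\arctan\big((1+a)^2/(1+a^2)\big)$. Finally, we show that for some Blaschke products of order two the tolerance is an arbitrarily small fraction of that root.
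\end{abstract}

\maketitle

\section{Introduction}
We first fix our notation. The sets of positive integers, nonnegative integers and integers are $\N$, $\Z_+$ and $\Z$. We write $\|\cdot\|$ for the norms of $l^2$ and $L^2(\R)$, and $\|\cdot\|_\infty$ for the supremum norm. The space $PW$ consists of the complex-valued functions in $L^2(\R)$ with spectrum in $[-\frac12,\frac12]$, that is, of the square integrable entire functions of exponential type at most $\frac12$. The relation $X\asymp Y$ means that $C^{-1}Y\le X\le CY$ with an absolute constant $C$. Signals and their samples are real. Complex signals can be handled by separating real and imaginary parts.

The Whittaker-Kotelnikov-Shannon (WKS) theorem recovers a signal with spectrum in $[-1,1]$ from its samples on $\pi\Z$ by means of the function $\sinc(t):=\sin t/t$. In practice the samples are taken at instants $n\pi+u_n$, and the sequence $\bu=(u_n:n\in\Z)$ is called the \emph{jitter}. Kadec's theorem \cite{Kad} says that recovery remains stable if $\|\bu\|_\infty<\pi/4$. The constant is sharp because of the \emph{step jitter} $u_n=\pm\frac\pi4\sgn n$, an example that goes back to Ingham and Levinson \cite{Lev}.

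The WKS theorem was extended to some non-bandlimited signals in \cite{CMW,CQ,CWW}. Throughout the paper, $\bb=(b_n:n\in\Z_+)$ is a real sequence in $l^1(\Z_+)$, and
$$
F(z):=\sum_{n\in\Z_+}b_nz^n\qquad\text{satisfies}\qquad F(1)=1.
$$
The \emph{symmetric cascade filter} $H$ takes the value $b_n$ for $n\le|\xi|<n+1$. Its inverse Fourier transform, suitably normalized, is the \emph{generalized sinc function}
\begin{equation}\label{eq:sincF}
\sinc_F(t)=\sinc\Big(\frac t2\Big)\RE\big\{F(\e^{\im t})\e^{\im t/2}\big\}.
\end{equation}
The signals in question form the space
$$
V_F:=\Big\{f=\sum_{n\in\Z}c_n\sinc_F(\cdot-n\pi):\ \bc\in l^2(\Z)\Big\}.
$$
They satisfy $c_n=f(n\pi)$ and $\|f\|^2=\pi\|\bb\|^2\|\bc\|^2$; see \cite{CMW,LCQW}. Li, Chen, Qian and Wang \cite{LCQW} estimated the errors caused by truncating this series and by noise in the sample values. We ask what happens when the error lies in the sampling instants. Set
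$$
T_\bu\bc:=\big(f(n\pi+u_n):n\in\Z\big).
$$
We call $\delta\ge0$ \emph{admissible} if $T_\bu$ is a bounded invertible operator on $l^2(\Z)$ whenever $\|\bu\|_\infty\le\delta$. The \emph{Kadec constant} $\kappa(F)$ is the supremum of the admissible numbers. Thus $\kappa(1)=\pi/4$.

For bandlimited signals, the sequences that allow both stable sampling and interpolation were described by Pavlov \cite{Pav}. See \cite{AN} for recent quantitative results and \cite{AI} for vector-valued exponentials. In general shift-invariant spaces, perturbation arguments give sufficient bounds on the jitter, as in \cite{GP}, but exact constants are known in few cases. The Gaussian was treated in \cite{BBG}. Recently it was proved in \cite{DGLST} that for every continuous integrable totally positive generator the sharp bound, measured from a suitably shifted lattice, is half the sampling step. These sharp results do not apply to $\sinc_F$, which is never integrable because $H$ is discontinuous. We know of no earlier study of $\kappa(F)$ beyond the classic case.

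Our answer is expressed through the functions
\begin{equation}\label{eq:w}
w(t):=\sum_{n\in\Z_+}b_n\e^{\im(-1)^n(n+\frac12)t},\qquad
\gamma(t):=\frac{\RE\big(w(t)^2\big)}{|w(t)|^2},
\end{equation}
where $\gamma(t):=0$ if $w(t)=0$, and through the number
\begin{equation}\label{eq:tF}
t_F:=\min\big\{t>0:\ \RE\big(w(t)^2\big)=|w(t)|^2\sin t\big\}.
\end{equation}
In Section \ref{sec:suff} we prove, for every $F$ as above, that $\delta$ is admissible if
\begin{equation}\label{eq:twopoint}
\gamma(s)\gamma(t)>\sin^2t\qquad\text{for all }s,t\in[0,\delta].
\end{equation}
For $F=1$ we have $\gamma(t)=\cos t$, and this is Kadec's theorem. In Section \ref{sec:nec} we show that $\kappa(F)\le t_F$, and that \eqref{eq:twopoint} is necessary up to an absolute constant factor. Section \ref{sec:exact} gives the equality $\kappa(F)=t_F$ when $\gamma$ is nonincreasing on $[0,t_F)$. In particular, the geometric filter $b_n=(1-a)a^n$, $a\in(-1,1)$, has
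$$
\kappa(F)=\arctan\frac{(1+a)^2}{1+a^2}.
$$
We also show there that $\kappa(F)/t_F$ can be arbitrarily small for Blaschke products of order two, so that the step jitter can be far from the worst one. The properties of $w$ that we need are collected first, in Section \ref{sec:prop}.

\section{Properties of signals in the space $V_F$}\label{sec:prop}
A signal in $V_F$ is the real part of a bandlimited envelope multiplied by the periodic carrier $w$. The next proposition records this fact and its consequences. We write $e_\xi(x):=\e^{\im\xi x}$.

\begin{proposition}\label{prop:basic}
Let $w$ be defined by equation \eqref{eq:w}.
\begin{enumerate}
\item The function $w$ is continuous, $w(0)=1$, $w(-t)=\overline{w(t)}$ and $w(t+\pi)=\im w(t)$. Moreover $0<t_F\le\pi/2$, and for $|t|<t_F$ we have $\RE w(t)>0$ and $\gamma(t)>\sin|t|$.
\item The formula $f=\RE(wE)$ defines a real-linear bijection $E\mapsto f$ of $PW$ onto $V_F$, and $\|E\|^2=2\pi\|\bc\|^2$.
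\item Put $E_n(x):=\im^nE(n\pi+2x)$. Then for $x,y\in\R$,
\begin{equation}\label{eq:En}
f(n\pi+2x)=\RE\big(w(2x)E_n(x)\big),\qquad \sum_{n\in\Z}E_n(x)E_n(y)=0.
\end{equation}
\item For each $E\in PW$ there is a positive measure $\mu$ on $[-1,1]$, of mass $2\|\bc\|^2$, such that
\begin{equation}\label{eq:spec}
\sum_{n\in\Z}|\mathcal LE_n|^2=\int|\mathcal Le_\xi|^2\dd{\mu(\xi)}
\end{equation}
whenever $\mathcal Lh$ is a finite linear combination of values of $h$ and $h'$.
\item Each $T_\bu$ with $\|\bu\|_\infty<\infty$ is bounded. If $T_\bu$ is bounded below for every $\bu$ with $\|\bu\|_\infty\le\delta$, then $\delta$ is admissible.
\end{enumerate}
\end{proposition}

\begin{proof}
The symmetries in (1) hold term by term. The continuous function $\RE(w(t)^2)-|w(t)|^2\sin t$ equals $1$ at $t=0$ and is nonpositive at $t=\pi/2$, which gives the rest of (1).

By (1) and equation \eqref{eq:sincF}, we have $\sinc_F(t-n\pi)=\sinc(\frac{t-n\pi}2)\RE(\im^{-n}w(t))$. Hence $f=\RE(wE)$ with
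$$
E(t):=\sum_{n\in\Z}\im^{-n}c_n\sinc\Big(\frac{t-n\pi}2\Big).
$$
The terms with even $n$ form the WKS series of $\RE E$ on $2\pi\Z$, and those with odd $n$ form the WKS series of $\im\IM E$ on $\pi+2\pi\Z$. This proves (2).

The first identity in \eqref{eq:En} follows from (1). By Parseval's identity for the WKS series, the sums of $E(n\pi+2x)E(n\pi+2y)$ over the even and over the odd integers both equal $\frac1{2\pi}\int_\R E(t+2x)E(t+2y)\dd t$. This gives the second identity.

For (4), write $E(t)=\int_{-1}^1\varphi(\xi)\e^{\im\xi t/2}\dd\xi$. Then
$$
\mathcal LE_n=\im^n\int_{-1}^1\varphi(\xi)(\mathcal Le_\xi)\,\e^{\im n\pi\xi/2}\dd\xi .
$$
Parseval's identity on $[-2,2]$ yields \eqref{eq:spec} with $\mathrm d\mu=4|\varphi|^2\mathrm d\xi$. The mass of $\mu$ is $\|E\|^2/\pi=2\|\bc\|^2$.

Finally, let $\bu$ and $\bu'$ be bounded by $\delta$. The Cauchy-Schwarz inequality and \eqref{eq:spec} give
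\begin{align*}
\sum_{n\in\Z}|E(n\pi+u_n)-E(n\pi+u_n')|^2
&\le\|\bu-\bu'\|_\infty\int_{-\delta}^\delta\sum_{n\in\Z}|E'(n\pi+u)|^2\dd u\\
&\le\delta\|\bu-\bu'\|_\infty\|\bc\|^2.
\end{align*}
Since $w$ is bounded and uniformly continuous, $T_\bu$ is bounded and depends continuously on $\bu$ in the operator norm. Under the hypothesis of (5), the operators $T_{\tau\bu}$, $\tau\in[0,1]$, form a continuous path of injective operators with closed range that starts at the identity. The index is constant along this path, so $T_\bu$ is onto.
\end{proof}

\section{Stability analysis when jitter is present}\label{sec:suff}
We shall bound the square of each jittered sample from below by a quadratic form in $E_n$ that does not depend on the jitter, and then sum these forms by Proposition \ref{prop:basic}. The use of Wirtinger-type inequalities in irregular sampling is familiar from \cite{Gro}. Our form has only one positive square, and the last step in Lemma \ref{lem:local} is the usual proof of the reverse Cauchy-Schwarz (Acz\'el) inequality for such forms.

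Fix $q\in(0,1)$. Define $0<L<\ell<\pi/4$ and the numbers $p,\omega$ by
$$
\sin2L=\sin^22\ell=q,\qquad p:=\cos2L,\qquad \omega:=\tfrac12\sqrt{1+q}.
$$
Every smooth function $h:\R\to\mathbb C$ can be written uniquely as
\begin{equation}\label{eq:dec}
h(x)=A\cos x+B\sin x+v(x),\qquad A,B\in\mathbb C,\quad v(\pm L)=0.
\end{equation}
With this notation we set
$$
Q(h):=\RE\big(h(L)h(-L)\big)+\frac12\int_{-L}^L\big(|h|^2-|h'|^2\big)\dd x-\omega\int_{L<|x|<\ell}|v'|^2\dd x.
$$

\begin{lemma}\label{lem:local}
Let $\eta>0$, $|x|\le\pi/4$ and $\psi\in\R$ satisfy
$$
q\cos2\psi-\max\{q^2,\sin^22x\}\ge\eta .
$$
Then, for every smooth $h$,
$$
\big(\RE(\e^{\im\psi}h(x))\big)^2\ge\eta\,Q(h)+\eta^2(\RE A)^2.
$$
\end{lemma}

\begin{proof}
The hypothesis implies $|x|<\ell$. Write $A=A_1+\im A_2$ and $B=B_1+\im B_2$. In the integral over $[-L,L]$, the cross terms between $v$ and $A\cos x+B\sin x$ vanish after an integration by parts. Hence $Q(h)=p_1A_1^2-M$, where
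\begin{gather*}
M:=p_2B_1^2+p_3A_2^2+p_4B_2^2+J,\\
J:=\frac12\int_{-L}^L\big(|v'|^2-|v|^2\big)\dd y+\omega\int_{L<|y|<\ell}|v'|^2\dd y,
\end{gather*}
and the coefficients are the positive numbers
\begin{align*}
p_1&=\cos L\,(\cos L+\sin L),& p_2&=\sin L\,(\cos L+\sin L),\\
p_3&=\cos L\,(\cos L-\sin L),& p_4&=\sin L\,(\cos L-\sin L).
\end{align*}

We first show that $J\ge0$ and
\begin{equation}\label{eq:k}
|v(x)|^2\le kJ,\qquad k:=\frac{p\cos2x-1+\max\{q^2,\sin^22x\}}{pq}\ge0.
\end{equation}
If $g$ is smooth, $g(0)=0$ and $0<d<\pi$, then
$$
\int_0^d\big(|g'|^2-|g|^2\big)\dd y=|g(d)|^2\cot d+\int_0^d|g'-g\cot y|^2\dd y.
$$
Applying this from both ends of $[-L,L]$, we get for every $|y|<L$
$$
\frac12\int_{-L}^L\big(|v'|^2-|v|^2\big)\ge\frac{\cot(L+y)+\cot(L-y)}2\,|v(y)|^2=\frac{q\,|v(y)|^2}{\cos2y-p}.
$$
So both terms of $J$ are nonnegative, and \eqref{eq:k} holds if $|x|<L$. If $L\le|x|<\ell$, the Cauchy-Schwarz inequality gives $|v(x)|^2\le(|x|-L)J/\omega$. In this range we have $p-\cos2x\ge2q(|x|-L)$ and $\cos2x\ge\sqrt{1-q}=p/(2\omega)$. Thus
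$$
k=\frac{\cos2x\,(p-\cos2x)}{pq}\ge\frac{|x|-L}\omega,
$$
and \eqref{eq:k} follows.

Now put $Y:=\RE(\e^{\im\psi}h(x))$ and $\alpha:=\cos\psi\cos x$. Then
$$
Y-\alpha A_1=B_1\cos\psi\sin x-A_2\sin\psi\cos x-B_2\sin\psi\sin x+\RE\big(\e^{\im\psi}v(x)\big).
$$
By \eqref{eq:k} and the Cauchy-Schwarz inequality, $(Y-\alpha A_1)^2\le\beta M$, where
$$
\beta:=\frac{\cos^2\psi\sin^2x}{p_2}+\sin^2\psi\Big(\frac{\cos^2x}{p_3}+\frac{\sin^2x}{p_4}\Big)+k.
$$
The double angle formulas give
$$
\frac{\cos^2x}{p_1}-\frac{\sin^2x}{p_2}=\frac{q-1+p\cos2x}{pq},\qquad
\frac{\cos^2x}{p_3}+\frac{\sin^2x}{p_4}=\frac{q+1-p\cos2x}{pq}.
$$
Since $pq\le1/2$, it follows that
$$
\frac{\alpha^2}{p_1}-\beta=\frac{q\cos2\psi-\max\{q^2,\sin^22x\}}{pq}\ge2\eta.
$$
As $\alpha^2\le1\le p_1$, we obtain $\alpha^2/(p_1+\eta)\ge\alpha^2/p_1-\eta\ge\beta+\eta$. Consequently,
$$
(p_1+\eta)(\beta+\eta)A_1^2\le\alpha^2A_1^2\le\big(|Y|+\sqrt{\beta M}\big)^2\le(\eta+\beta)\Big(\frac{Y^2}\eta+M\Big).
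$$
Dividing by $\beta+\eta$ gives $Y^2/\eta\ge Q(h)+\eta A_1^2$.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $f\in V_F$, and let $A^{(n)}$ be the coefficient $A$ of $E_n$ in equation \eqref{eq:dec}. Then
$$
\sum_{n\in\Z}Q(E_n)\ge0,\qquad \sum_{n\in\Z}\big(\RE A^{(n)}\big)^2\ge\|\bc\|^2.
$$
\end{lemma}

\begin{proof}
We have $A^{(n)}=(E_n(L)+E_n(-L))/(2\cos L)$, so $\sum_n(A^{(n)})^2=0$ by \eqref{eq:En}. Equation \eqref{eq:spec} then yields
$$
\sum_{n\in\Z}\big(\RE A^{(n)}\big)^2=\frac12\sum_{n\in\Z}|A^{(n)}|^2=\frac12\int\frac{\cos^2L\xi}{\cos^2L}\dd{\mu(\xi)}\ge\|\bc\|^2.
$$
Let $v_\xi$ be the remainder $v$ in \eqref{eq:dec} for $h=e_\xi$. The same two equations give
\begin{equation}\label{eq:symbol}
\sum_{n\in\Z}Q(E_n)=\int\Big(L(1-\xi^2)-\omega\int_{L<|x|<\ell}|v_\xi'|^2\dd x\Big)\dd{\mu(\xi)}.
\end{equation}
The function $\phi:=v_\xi''+v_\xi$ has constant modulus $1-\xi^2$. Because $v_\xi(\pm L)=0$,
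\begin{align*}
v_\xi'(L)\sin2L&=\int_{-L}^L\phi(y)\sin(y+L)\dd y,\\
v_\xi'(x)&=v_\xi'(L)\cos(x-L)+\int_L^x\phi(y)\cos(x-y)\dd y.
\end{align*}
Therefore, for $L\le x\le\ell$,
$$
|v_\xi'(x)|\le(1-\xi^2)\big(\tan L\cos(x-L)+\sin(x-L)\big)=(1-\xi^2)\frac{\sin x}{\cos L}.
$$
Note that $\sin^2\ell=(1-\sqrt{1-q})/2\le q/2=\sin L\cos L$ and $v_\xi(-x)=\overline{v_\xi(x)}$. So for $L\le|x|\le\ell$,
$$
|v_\xi'(x)|^2\le(1-\xi^2)\tan L\le\frac{4L}\pi(1-\xi^2).
$$
Finally, $2\omega=\cos L+\sin L\le1+L$, whence $2\omega(\ell-L)\le(1+L)(\frac\pi4-L)\le\frac\pi4$. The integrand in \eqref{eq:symbol} is thus nonnegative.
\end{proof}

\begin{theorem}\label{thm:suff}
Let $q\in(0,1)$ and $\eta>0$. Suppose that $\|\bu\|_\infty\le\pi/2$ and
\begin{equation}\label{eq:eta}
q\gamma(u_n)-\max\{q^2,\sin^2u_n\}\ge\eta,\qquad n\in\Z.
\end{equation}
Then every $f\in V_F$ satisfies
\begin{equation}\label{eq:lower}
\sum_{n\in\Z}\frac{f^2(n\pi+u_n)}{|w(u_n)|^2}\ge\eta^2\sum_{n\in\Z}f^2(n\pi).
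\end{equation}
Furthermore, every $\delta$ that satisfies condition \eqref{eq:twopoint} is admissible.
\end{theorem}

\begin{proof}
By \eqref{eq:eta} we have $w(u_n)\ne0$. Apply Lemma \ref{lem:local} with $h=E_n$, $x=u_n/2$ and $\psi=\arg w(u_n)$, so that $\cos2\psi=\gamma(u_n)$. Summing over $n$ and using \eqref{eq:En} and Lemma \ref{lem:sum} gives \eqref{eq:lower}.

Now assume \eqref{eq:twopoint}. Then $\delta<\pi/2$ because $|\gamma|\le1$. Taking $t=0$ shows that $\gamma>0$ on $[0,\delta]$. So $w$ has no zero in $[-\delta,\delta]$, and the even function $\gamma$ is continuous there. Choose $q$ slightly smaller than $\min_{[0,\delta]}\gamma$. By compactness, \eqref{eq:eta} holds with one $\eta>0$ for all $\bu$ with $\|\bu\|_\infty\le\delta$. Hence $\|T_\bu\bc\|\ge\eta\|\bc\|\min_{[0,\delta]}|w|$, and Proposition \ref{prop:basic} (5) completes the proof.
\end{proof}

We remark that $T_\bu$ is bounded below whenever $0<t<t_F$ and all the $u_n$ lie in $\{0,t,-t\}$. Indeed, \eqref{eq:eta} then holds for some $\eta>0$ as soon as $\sin t<q<\gamma(t)$.

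\section{Necessary conditions on the size of the jitter}\label{sec:nec}
The last remark shows that step jitters smaller than $t_F$ are harmless. We first prove that the step jitter of size $t_F$ is not.

\begin{theorem}\label{thm:step}
If $u_n=t_F\sgn n$, then $T_\bu$ is not bounded below. Hence every admissible $\delta$ is smaller than $t_F$.
\end{theorem}

\begin{proof}
If $w(t_F)=0$, all samples with $n\ne0$ vanish and there is nothing to prove. Otherwise, by \eqref{eq:tF}, $w(t_F)$ is a real multiple of $\e^{\im\sigma(\pi/4-t_F/2)}$ with $\sigma=1$ or $\sigma=-1$. Suppose that $\sigma=1$. For $\nu\in(\frac12,\frac34)$, let $f=\RE(wE)$, where
$$
E(t):=\im\,\e^{\im t/2}\int_0^1\xi^{\nu-1}\e^{-\im\xi t}\dd\xi.
$$
Then $E\in PW$, $\|\bc\|^2=1/(2\nu-1)$ and $f(0)=0$. For $t\ne0$, the integral of $\xi^{\nu-1}\e^{-\im\xi t}$ over $(0,\infty)$ equals $\Gamma(\nu)|t|^{-\nu}\e^{-\im\pi\nu\sgn(t)/2}$. Its integral over $(1,\infty)$ has modulus at most $2/|t|$, by an integration by parts. At $t=n\pi+u_n$ with $n\neq0$, we have $w(t)\e^{\im t/2}=\pm|w(t_F)|\e^{\im\pi\sgn(n)/4}$. Therefore
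$$
|f(n\pi+u_n)|\le|w(t_F)|\Big(\frac{\Gamma(\nu)}{|n|^\nu}\sin\frac{\pi(2\nu-1)}4+\frac1{|n|}\Big),\qquad n\ne0.
$$
As $\nu\downarrow\frac12$, the norm $\|T_\bu\bc\|$ stays bounded while $\|\bc\|\to\infty$. If $\sigma=-1$, the envelope $\overline E$ satisfies the same estimates.
\end{proof}

Theorem \ref{thm:step} says that condition \eqref{eq:twopoint} is necessary for $s=t$. For $s\ne t$ we shall construct a signal that vanishes on a jittered lattice. The construction uses a classical device, the comparison of two products whose zeros differ by a sequence with bounded partial sums; compare \cite{Avd}. We include the estimate that we need. For $z\in\mathbb C$ and $X\subset\R$, put $D(z,X):=\min\{1,\operatorname{dist}(z,X)\}$.

\begin{lemma}\label{lem:prod}
Let $Z=(r_j:j\in\N)$ and $X=(x_j:j\in\N)$ be real sequences such that, for all $j$,
$$
r_{j+1}-r_j=2\pi,\qquad x_{j+1}-x_j\ge1,\qquad\Big|\sum_{m\le j}(x_m-r_m)\Big|\le5.
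$$
Then $\Pi_X(z):=\prod_{j\in\N}\frac{x_j-z}{r_j-z}$ converges to a meromorphic function, and
$$
|\Pi_X(z)|\asymp\frac{D(z,X)}{D(z,Z)},\qquad z\in\mathbb C\setminus Z.
$$
\end{lemma}

\begin{proof}
We have $|x_j-r_j|\le10$. The indices with $|r_j-z|\le20$ form a block of at most seven consecutive integers. By the separation of the points, the product of their factors has modulus $\asymp D(z,X)/D(z,Z)$. For every other index,
$$
\log\frac{x_j-z}{r_j-z}=\frac{x_j-r_j}{r_j-z}+O\big(|r_j-z|^{-2}\big).
$$
Consecutive values of $1/(r_j-z)$ differ by $O(|r_j-z|^{-2})$. Summation by parts on each side of the block shows that the sum of these logarithms converges locally uniformly and is bounded by an absolute constant.
\end{proof}

\begin{theorem}\label{thm:nec}
There is an absolute constant $c_*>0$ with the following property. If $\delta<t_F$ and $\gamma(s)\gamma(t)<c_*\sin^2t$ for some $s,t\in[0,\delta]$, then some nonzero $f\in V_F$ has a zero in each interval $[n\pi-\delta,n\pi+\delta]$, $n\in\Z$. Consequently, every admissible $\delta$ satisfies
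$$
\gamma(s)\gamma(t)\ge c_*\sin^2t\qquad\text{for all }s,t\in[0,\delta].
$$
\end{theorem}

\begin{proof}
The second statement follows from the first and Theorem \ref{thm:step}. To prove the first, note that $0<t<\pi/2$ and that we may take $s$ to be a minimum point of $\gamma$ on $[0,\delta]$. Put
$$
\varepsilon:=\frac{\sqrt{\gamma(s)\gamma(t)}}t<\sqrt{c_*},\qquad g:=\sqrt{\frac{\gamma(s)}{\gamma(t)}}\le1,
$$
so that
\begin{equation}\label{eq:g}
gt=\frac{\gamma(s)}\varepsilon,\qquad \frac gt=\frac\varepsilon{\gamma(t)}.
\end{equation}
We have $s\le2\sin s<2\gamma(s)\le2\varepsilon t$. Thus $s\le t/20$ if $c_*$ is small.

\emph{Step 1: the equation for a zero.} On $[-\delta,\delta]$ we write $w=|w|\e^{\im\psi}$, where $\psi$ is continuous and odd and $|\psi|<\pi/4$. The positive continuous function $\rho:=\tan(\frac\pi4+\psi)$ satisfies $\rho(-u)=1/\rho(u)$ and $\rho+1/\rho=2/\gamma$. Hence
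\begin{equation}\label{eq:rho}
\min\{\rho(u),\rho(-u)\}\le\gamma(u),\qquad\max\{\rho(u),\rho(-u)\}\ge1/\gamma(u).
\end{equation}
We look for $f=\RE(wE)$ with $E=\e^{\im\pi/4}(gP+\im K)$, where $P,K\in PW$ are real and nonzero. Such an $f$ is nonzero by Proposition \ref{prop:basic} (2). Put $R:=gP/K$. Since $w(n\pi+u)=\im^nw(u)$, the signal $f$ vanishes at $n\pi+u$, $|u|\le\delta$, whenever
\begin{equation}\label{eq:zero}
(-1)^nR(n\pi+u)=\rho\big((-1)^nu\big).
\end{equation}

\emph{Step 2: the zeros of $P$ and $K$.} By \eqref{eq:rho}, there is a sign $\sigma$ with $\rho(\sigma t)\ge1/\gamma(t)$. Call an integer $n\ne0$ \emph{good} if $(-1)^n\sgn n=\sigma$. We shall assign each $n\ne0$ either to $P$ or to $K$, and give that function a zero at
$$
z_n:=n\pi+d_n\sgn n,\qquad
d_n:=\begin{cases}t/2&\text{if $n$ is good and is assigned to $K$,}\\-t/10&\text{otherwise.}\end{cases}
$$
We treat the two half-lines separately. On a fixed half-line, group the integers into the pairs with $|n|\in\{2j-1,2j\}$, $j\in\N$. Each pair contains exactly one good integer. Its modulus is $2j-\frac12+\frac\chi2$, where $\chi=\pm1$ depends only on the half-line. Define
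$$
\lambda:=\frac\pi{2\pi+3\chi t/5}\in\Big(\frac13,\frac23\Big),\qquad
\iota_j:=\lfloor j\lambda\rfloor-\lfloor(j-1)\lambda\rfloor\in\{0,1\}.
$$
Assign the good integer of the $j$th pair to $K$ if $\iota_j=1$ and to $P$ if $\iota_j=0$. Assign its partner to the other function. The moduli $x_j$ and $y_j$ of the resulting zeros of $P$ and $K$ are
\begin{align*}
x_j&=\big(2j-\tfrac12\big)\pi-\tfrac t{10}+\chi\pi\big(\tfrac12-\iota_j\big),\\
y_j&=\big(2j-\tfrac12\big)\pi-\tfrac t{10}-\chi\pi\big(\tfrac12-\iota_j\big)+\tfrac{3t}5\iota_j.
\end{align*}
If $\iota_j$ is replaced by $\lambda$, both expressions become
$$
r_j:=2\pi(j-1+\alpha),\qquad\alpha:=\frac34+\frac{(3\lambda-1)t}{20\pi}\in\Big(\frac34,\frac45\Big).
$$
The partial sums of $\iota_j-\lambda$ have modulus less than $1$, so those of $x_j-r_j$ and $y_j-r_j$ have modulus less than $\pi+1$. Therefore Lemma \ref{lem:prod} applies to both $X=(x_j)$ and $Y=(y_j)$, with $Z=(r_j)$.

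\emph{Step 3: the functions $P$ and $K$.} Mark the objects of the two half-lines by $+$ and $-$, and set
\begin{gather*}
S(z):=\frac1{\Gamma(\alpha_+-\frac z{2\pi})\,\Gamma(\alpha_-+\frac z{2\pi})},\\
P(z):=S(z)\Pi_{X_+}(z)\Pi_{X_-}(-z),\qquad K(z):=S(z)\Pi_{Y_+}(z)\Pi_{Y_-}(-z).
\end{gather*}
The zeros of $S$ are simple and form the set $Z_+\cup(-Z_-)$. So $P$ and $K$ are real entire functions, positive at $0$, whose zeros are simple and are exactly the prescribed ones. The reflection formula and Stirling's formula, used in each of the half-planes $\pm\RE z\ge0$, give
$$
|S(z)|\le C\,D(z,Z_+)D(-z,Z_-)(1+|z|)^{1-\alpha_+-\alpha_-}\e^{|\IM z|/2}.
$$
Since $1-\alpha_+-\alpha_-<-\frac12$, Lemma \ref{lem:prod} shows that $P,K\in PW$.

The same lemma controls $R$. Let $n\ne0$ and $x=n\pi+u\sgn n$ with $d_n<u\le t$. Exactly $|n|$ zeros of $PK$ lie between $0$ and $x$, and all zeros other than $z_n$ are at distance more than $1$ from $x$. Thus
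\begin{equation}\label{eq:R}
(-1)^nR(x)\asymp\begin{cases}g\,(u-d_n)&\text{if $n$ is assigned to $P$,}\\ g/(u-d_n)&\text{if $n$ is assigned to $K$.}\end{cases}
\end{equation}
In the same way, $R\asymp g$ on $[-s,s]$.

\emph{Step 4: solving equation \eqref{eq:zero}.} Suppose first that $n=0$ or $d_n=-t/10$. For $|u|\le s\le t/20$, the left side of \eqref{eq:zero} is comparable to one of $g$, $gt$ and $g/t$. As $g\le1$ and $t<2$, it lies between $gt/C$ and $C/(gt)$ with an absolute constant $C$. By \eqref{eq:g}, it lies strictly between $\gamma(s)$ and $1/\gamma(s)$ if $c_*$ is small. By \eqref{eq:rho}, the right side is at most $\gamma(s)$ at one end of $[-s,s]$ and at least $1/\gamma(s)$ at the other. The intermediate value theorem gives a solution.

Suppose next that $d_n=t/2$. Then $n$ is good and is assigned to $K$. By \eqref{eq:R}, $(-1)^nR(n\pi+u\sgn n)\to+\infty$ as $u\downarrow t/2$. At $u=t$, for small $c_*$,
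$$
(-1)^nR(n\pi+t\sgn n)\le\frac{Cg}t=\frac{C\varepsilon}{\gamma(t)}<\frac1{\gamma(t)}\le\rho\big((-1)^nt\sgn n\big).
$$
Since $\rho$ is bounded, equation \eqref{eq:zero} again has a solution in $[-\delta,\delta]$. All the restrictions placed on $c_*$ are absolute, and the proof is complete.
\end{proof}

\section{The exact Kadec constant and Blaschke products}\label{sec:exact}
The sufficient and the necessary conditions coincide under a simple hypothesis on $\gamma$.

\begin{theorem}\label{thm:exact}
Suppose that $\gamma\ge\sin t_F$ on $[0,t_F)$, which is the case if $\gamma$ is nonincreasing there. Then $\delta$ is admissible if and only if $\delta<t_F$. In particular, $\kappa(F)=t_F$.
\end{theorem}

\begin{proof}
If $\gamma$ is nonincreasing, then $\gamma(s)\ge\gamma(t)>\sin t$ for $0\le s<t<t_F$, and we let $t\uparrow t_F$. Under the hypothesis, $\gamma(s)\gamma(t)\ge\sin^2t_F>\sin^2t$ for all $s,t\in[0,t_F)$. The result follows from Theorems \ref{thm:suff} and \ref{thm:step}.
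\end{proof}

We now turn to the generalized sinc functions of Blaschke products \cite{CM,LCQW}. For $N\in\N$ and $\ba=(a_1,\dots,a_N)\in(-1,1)^N$, let
\begin{equation}\label{eq:bl}
G(z):=\prod_{j=1}^N\frac{z-a_j}{1-a_jz},\qquad F(z):=\frac{G(z)-1}{G'(1)(z-1)}.
\end{equation}
For $|t|<\pi$ we have $G(\e^{\im t})=\e^{\im\theta_\ba(t)}$, where
$$
\theta_\ba(t)=2\sum_{j=1}^N\arctan(k_jx),\qquad k_j:=\frac{1+a_j}{1-a_j},\qquad x:=\tan\frac t2.
$$
Replacing $\ba$ by $-\ba$ replaces each $k_j$ by $1/k_j$.

\begin{theorem}\label{thm:blaschke}
Let $F$ be given by equation \eqref{eq:bl}.
\begin{enumerate}
\item If $N=1$ and $a_1=a$, then
$$
\kappa(F)=t_F=\arctan\frac{(1+a)^2}{1+a^2}.
$$
\item If $N$ is arbitrary and all $a_j\ge0$, then $\kappa(F)=t_F$, and this number is the least positive root of
$$
\tan\frac t2\,\sin\theta_{-\ba}(t)=\tan\Big(\frac\pi4-\frac t2\Big)\sin\theta_\ba(t).
$$
\item For every $\delta\in(0,\frac3{10}]$ there is $\ba\in(-1,1)^2$ such that $t_F>\frac3{10}$, while some nonzero $f\in V_F$ has a zero in each interval $[n\pi-\delta,n\pi+\delta]$. In particular, $\kappa(F)\le\delta$.
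\end{enumerate}
\end{theorem}

\begin{proof}
We have $\RE w(t)=\RE\{F(\e^{\im t})\e^{\im t/2}\}$ and $\IM w(t)=\RE w(t-\pi)$. Also, $(-1)^NG(-z)$ is the Blaschke product with parameters $-\ba$. It follows that for $0<t\le\pi/2$,
$$
\RE w(t)=\frac{\sin\theta_\ba(t)}{2G'(1)\sin(t/2)},\qquad
\IM w(t)=\frac{(-1)^{N+1}\sin\theta_{-\ba}(t)}{2G'(1)\cos(t/2)},
$$
where $G'(1)=\sum_jk_j>0$. Wherever $\sin\theta_\ba\ne0$, we therefore have
\begin{equation}\label{eq:U}
\gamma=\frac{1-U^2}{1+U^2},\qquad U:=x\,\frac{\sin\theta_{-\ba}}{\sin\theta_\ba},
\end{equation}
and $\gamma(t)>\sin t$ is equivalent to $|U|<\tan(\frac\pi4-\frac t2)=\frac{1-x}{1+x}$.

In case (1), $U=x(1+k_1^2x^2)/(k_1^2+x^2)$. Put $\psi:=\arctan U$ and $\beta:=\psi+t/2$. The addition formula for the tangent gives, for $0\le t<\pi/2$,
$$
\beta=\arctan(m\tan t),\qquad m:=\frac{1+k_1^2}{2k_1^2}=\frac{1+a^2}{(1+a)^2}>\frac12.
$$
The number $t_F$ is determined by $\beta=\pi/4$, so $t_F=\arctan(1/m)$. On $[0,t_F]$, the derivative $\beta'=m\cos^2\beta+m^{-1}\sin^2\beta$ lies between $m$ and $(m+m^{-1})/2$, and so exceeds $\frac12$. Thus $\psi$ increases, $\gamma=\cos2\psi$ decreases, and Theorem \ref{thm:exact} applies.

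In case (2), regard $\theta:=\theta_\ba$ and $\vartheta:=\theta_{-\ba}$ as functions of $x$, for $0<t<t_F$. Here $x<1$, all $k_j\ge1$, and $\RE w>0$. Since $k_j^2+x^2\ge1+k_j^2x^2$ and $\theta$ is concave, we get
$$
0<\vartheta'\le\theta'\le\theta/x,\qquad0<\vartheta\le\theta<\pi.
$$
Now $(\log U)'=1/x-\theta'\cot\theta+\vartheta'\cot\vartheta$. If $\theta\le\pi/2$, then $\theta'\cot\theta\le1/x$ and $\cot\vartheta\ge0$. If $\theta>\pi/2$, then $\vartheta'\cot\vartheta\ge\vartheta'\cot\theta\ge\theta'\cot\theta$. In both cases $(\log U)'\ge0$. So $\gamma$ is nonincreasing and Theorem \ref{thm:exact} applies. The equation in \eqref{eq:tF} reads $|\IM w|=\tan(\frac\pi4-\frac t2)|\RE w|$. On $(0,t_F]$ this is the stated equation, because both sines are nonnegative there.

For (3), fix $k\in(\frac12,1)$ so close to $\frac12$ that
$$
\frac{4k^2-1}{4k^2+1}<c_*\sin^2\delta .
$$
Take $k_1=\varepsilon$ and $k_2=k$, and let $\varepsilon\downarrow0$. Equation \eqref{eq:U} becomes
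$$
U=\frac{x(\varepsilon k-x^2)}{\varepsilon^2+x^2}\cdot\frac{(1+\varepsilon^2x^2)(1+k^2x^2)}{(1-\varepsilon kx^2)(k^2+x^2)}.
$$
The second factor is positive and at most $(1+o(1))/k^2$, uniformly for $x\in[0,1]$. If $x^2\le\varepsilon k$, the first factor lies in $[0,k/2]$. Then $|U|\le(1+o(1))/(2k)<\frac{1-x}{1+x}$ for small $\varepsilon$. If $\sqrt{\varepsilon k}\le x\le\frac16$, the first factor has modulus at most $x$. Then $|U|\le4x<\frac{1-x}{1+x}$ for small $\varepsilon$. Hence $t_F>2\arctan\frac16>\frac3{10}$.

On the other hand, at $s:=2\arctan\varepsilon$ we have $U\to1/(2k)$, so that $\gamma(s)\to(4k^2-1)/(4k^2+1)$. For small $\varepsilon$ it follows that $s\le\delta$ and $\gamma(s)\gamma(\delta)\le\gamma(s)<c_*\sin^2\delta$. Theorem \ref{thm:nec} provides the required signal.
\end{proof}

As an example, statement (1) concerns the geometric filter $b_n=(1-a)a^n$ considered in \cite{LCQW}. As $a$ runs through $(-1,1)$, its Kadec constant increases from $0$ to $\arctan2$, and it takes the classic value $\pi/4$ at $a=0$. For $a=\frac12$ it is $\arctan\frac95\approx0.339\pi$, and for $a=-\frac12$ it is $\arctan\frac15\approx0.063\pi$. Thus for every $a\in(0,1)$ these non-bandlimited signals tolerate more jitter than bandlimited signals sampled at the same rate.

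For the spaces in statement (3), the remark after Theorem \ref{thm:suff} shows that sampling is stable for every jitter with values in $\{0,t,-t\}$, where $0<t\le\frac3{10}$. Nevertheless, a jitter of size $\delta$ can destroy uniqueness. So the hypothesis of Theorem \ref{thm:exact} cannot be omitted. When it fails, Theorems \ref{thm:suff}, \ref{thm:step} and \ref{thm:nec} bound $\kappa(F)$ from both sides, but we have not determined its exact value, nor the best constant $c_*$.

\end{document}
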